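\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage[noend,algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Dh}{\Delta(\mathcal{H})}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}

\title{Optimal Weak-to-Strong Learning from Heterogeneous Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority vote of AdaBoosts trained on five disjoint pieces of the data is a sample optimal weak-to-strong learner, and three pieces are now known to suffice. We ask what happens when the pieces are collected at $k$ independent sites, each with its own random distribution, such that a site underrepresents a given point by a factor $s$ with probability $O(s^\beta)$. The known optimal Boosting algorithms then separate by polynomial factors, and we determine their exact rates. Those that pool the data never attain the i.i.d.\ rate, while \textsc{Majority-of-$k$} attains it if and only if $k\ge 1+2/\beta$. In particular, for Dirichlet$(1/2)$ sites, five voters are optimal and three are not. We then give a new algorithm, which also runs AdaBoost on every pair of pieces and attains the i.i.d.\ rate once $k\ge 2+1/\beta$. For all $k$ and $\beta$, its rate is the best possible among votes of AdaBoosts trained on unions of pieces. Finally, every learning algorithm needs $k\ge 1+1/\beta$ for the i.i.d.\ rate, so the new algorithm uses at most one site more than necessary.
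\end{abstract}

\section{Introduction}
Boosting builds an accurate classifier from a learning algorithm that is only slightly better than guessing~\cite{schapire}. Its best known instance, AdaBoost~\cite{adaboost}, repeatedly reweighs a training set, asks for a hypothesis $h_t$ that does well under the current weights, and outputs the voting classifier $\sign(\sum_t\alpha_th_t)$.

\paragraph{Weak-to-Strong Learning.}
Let $c:\cX\to\{-1,1\}$ be an unknown concept. A \emph{$\gamma$-weak learner} $\cW$ is a function that maps any weighted training sequence labeled by $c$ to a hypothesis with weighted error at most $1/2-\gamma$. Its hypotheses come from a set $\h$ of VC-dimension at most $d$. A weak-to-strong learner uses $\cW$ and a training set to produce a classifier $g$ with small error $\er_\dd(g)=\Pr_{x\sim\dd}[g(x)\ne c(x)]$ under a test distribution $\dd$.

\paragraph{Sample Complexity.}
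With $m$ i.i.d.\ samples from $\dd$, the best possible expected error is $\Theta(d/(\gamma^2m))$, as shown by Larsen and Ritzert~\cite{LR}. AdaBoost loses a logarithmic factor~\cite{HLR,tight}, but several majority votes of AdaBoosts do not. H\o gsgaard, Larsen and Mathiasen~\cite{faces} compared three of them: the algorithm of~\cite{LR}, Bagging~\cite{bagging}, and their own \textsc{Majority-of-5}, which trains one AdaBoost on each of five disjoint pieces. They suspected that the number five came only from their analysis, and H\o gsgaard and Larsen~\cite{HL} later reduced it to three. On i.i.d.\ data, all these votes thus have the same expected error up to constants.

\paragraph{Heterogeneous Pieces.}
One attraction of \textsc{Majority-of-5}, noted in~\cite{faces}, is that its pieces can be processed on separate machines. Data that is stored on separate machines has often been collected in separate places, say five hospitals. The labels may be the same everywhere, but each hospital sees its own mix of patients. Is the majority vote still optimal? Should one pool the data instead? And does the number of pieces now matter?

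We model a site as a \emph{source}, which is a random distribution $Q$ over $\cX$. Let $w(x)=Q(x)/\dd(x)$, or in general let $w$ be the density of the part of $Q$ that is absolutely continuous with respect to $\dd$. For $\beta>0$, we call the source \emph{$\beta$-covering} if for $\dd$-almost every $x$,
\begin{equation}\label{eq:cover}
\Pr_Q[w(x)\le s]\le (4s)^\beta\qquad\text{for all } s>0.
\end{equation}
The constant $4$ is chosen for convenience. Nothing is assumed about the dependence between different points $x$. We are given $k$ independent $\beta$-covering sources $Q_1,\dots,Q_k$, which need not have the same law, and a piece $S_t\sim Q_t^n$ from each, labeled by $c$. The learner sees only the pieces.

The source $Q=\dd$ is $\beta$-covering for every $\beta$. For a more typical example, divide $\cX$ into any number of groups of equal test probability, and draw the group proportions of a site from the Dirichlet$(\beta,\dots,\beta)$ distribution. Dirichlet proportions are a standard model of heterogeneity in federated learning~\cite{hsu}, and we check in Section~\ref{sec:lower} that this source is $\beta$-covering.

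Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and $\beta$, but not on $d$, $\gamma$ or $n$. We write
\[
\rho=\frac{d}{\gamma^2n}
\]
for the optimal i.i.d.\ error and assume $\rho\le1$. Expectations are over both the sources and the samples.

\subsection{Our Contributions}
We first present a new weak-to-strong learner, \textsc{Vote-of-Pairs}, shown as Algorithm~\ref{alg:pairs}. It trains AdaBoost on every piece and on every pair of pieces. If the single pieces agree on a point, it follows them. Otherwise it predicts $1$, unless there is a piece all of whose pairs predict $-1$. It does not need to know $\beta$, and for constant $k$ it makes $O(\gamma^{-2}\ln n)$ calls to the weak learner, just like AdaBoost.

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Pieces $S_1,\dots,S_k$. Weak learner $\cW$.}
\KwResult{Classifier $g:\cX\to\{-1,1\}$.}
For each $t$, let $f_t$ be the output of AdaBoost on $S_t$.\;
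For each pair $s\ne t$, let $f_{st}=f_{ts}$ be the output of AdaBoost on $S_s\cup S_t$.\;
\Return{$g(x)=\begin{cases}f_1(x)&\text{if } f_1(x)=\dots=f_k(x),\\ \min_s\max_{t\ne s}f_{st}(x)&\text{otherwise.}\end{cases}$}
\caption{\textsc{Vote-of-Pairs}$(S_1,\dots,S_k,\cW)$}\label{alg:pairs}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any test distribution, any $k$ independent $\beta$-covering sources and any $\gamma$-weak learner, \textsc{Vote-of-Pairs} satisfies
\[
\E[\er_\dd(g)]=O\big(\rho^{\min\{1,\kappa\}}\big),\qquad\text{where }\kappa=\frac{\beta(k+\beta)}{(1+\beta)^2}.
\]
In particular, its expected error is $O(d/(\gamma^2n))$ whenever $k\ge2+1/\beta$.
\end{theorem}

We complement this with two lower bounds. As in~\cite{HLR}, obtaining the right dependence on $\gamma$ involves an upper limit on the sample size. All our lower bounds are stated for
\begin{equation}\label{eq:range}
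\gamma\le1/40\qquad\text{and}\qquad C_0\,d/\gamma^2\le n\le2^{d/20},
\end{equation}
where $C_0$ is a large constant depending on $k$ and $\beta$. For fixed $d\ge3$ and all large $n$, they hold with $d/n$ in place of $\rho$, see the end of Section~\ref{sec:lower}.

A \emph{vote} is an algorithm that trains an AdaBoost $f_A$ on $\bigcup_{t\in A}S_t$ for every non-empty $A\subseteq[k]$ and outputs $x\mapsto\Phi((f_A(x))_A)$ for a fixed Boolean function $\Phi$. No vote has a better rate than \textsc{Vote-of-Pairs}.

\begin{theorem}\label{thm:votes}
For every vote, there is a concept, a test distribution, $k$ independent $\beta$-covering sources and a $\gamma$-weak learner for which its expected error is $\Omega(\rho^{\min\{1,\kappa\}})$.
\end{theorem}

The second lower bound applies to all algorithms, even those that know $\h$ and have unlimited running time.

\begin{theorem}\label{thm:all}
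There is a hypothesis set $\h$ of VC-dimension at most $d$ with the following property. For every learning algorithm, there is a concept, a test distribution, $k$ independent $\beta$-covering sources and a $\gamma$-weak learner using $\h$ for which its expected error is $\Omega(\rho^{\min\{1,k\beta/(1+\beta)\}})$.
\end{theorem}

The smallest number of sources that allows the i.i.d.\ rate is therefore $\lceil1/\beta\rceil+1$ or $\lceil1/\beta\rceil+2$, and for votes it is the latter. We leave open whether some other kind of algorithm can save the last source.

\paragraph{Comparison with Previous Algorithms.}
Our second contribution is the exact rate of each algorithm studied in~\cite{faces}. The algorithms are recalled in Section~\ref{sec:others}.

\begin{theorem}\label{thm:old}
With $k$ independent $\beta$-covering sources, the worst-case expected error is
\begin{enumerate}
\item $\Theta\big(\rho^{\min\{1,(k+1)\beta/(2+2\beta)\}}\big)$ for \textsc{Majority-of-$k$} with $k$ odd, and
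\item $\Theta\big(\rho^{k\beta/(1+k\beta)}\big)$ for AdaBoost, \textsc{LarsenRitzert} and \textsc{BaggedAdaBoost}, run on the union of the pieces in random order.
\end{enumerate}
The upper bounds do not require~\eqref{eq:range}. Whenever the exponent is less than $1$, the lower bound holds already for Dirichlet sources.
\end{theorem}

Thus \textsc{Majority-of-5} attains the i.i.d.\ rate exactly when $\beta\ge1/2$, and \textsc{Majority-of-3} exactly when $\beta\ge1$. Pooling loses a polynomial factor for every constant number of sources. Table~\ref{tab} shows the case $\beta=1/2$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
&$k=1$&$k=2$&$k=3$&$k=4$&$k=5$\\
\midrule
The three pooling algorithms&$1/3$&$1/2$&$3/5$&$2/3$&$5/7$\\
\textsc{Majority-of-$k$}&$1/3$&--&$2/3$&--&$1$\\
\textsc{Vote-of-Pairs}&$1/3$&$5/9$&$7/9$&$1$&$1$\\
Any algorithm, at most&$1/3$&$2/3$&$1$&$1$&$1$\\
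\bottomrule
\end{tabular}
\caption{The exponent of $\rho$ in the worst-case expected error for $\beta=1/2$.}\label{tab}
\end{table}

\section{Previous Optimal Weak-to-Strong Learners}\label{sec:others}
Each previous algorithm takes an unweighted majority of AdaBoosts, and they differ only in the training sets used. \textsc{LarsenRitzert}~\cite{LR} uses the recursively defined sub-samples of Hanneke~\cite{hanneke}. We only need that each sub-sample consists of a fixed set of at least half the positions in the input. \textsc{BaggedAdaBoost}~\cite{bagging} uses bootstrap samples, each consisting of $m$ draws with replacement from the $m$ training points. Our bounds hold for any number of bootstrap samples. \textsc{Majority-of-$k$}~\cite{faces} outputs $\sign(f_1+\dots+f_k)$ with $f_t$ trained on $S_t$. It originates in the work of Aden-Ali et al.~\cite{three} on three empirical risk minimizers, whose guarantee was recently extended to high probability by Rawal and Zhivotovskiy~\cite{RZ}. All these analyses assume that the training data is drawn from $\dd$.

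The closest work on several sources is by Hanneke and Kpotufe~\cite{HK}. They consider fixed source distributions, each related to $\dd$ by a transfer exponent, and prove that pooling is nearly minimax optimal at low noise. Theorems~\ref{thm:main} and~\ref{thm:old} show that pooling can be beaten by a polynomial factor, without any label noise, when the sources vary independently. Random distribution shifts of a different form are studied by Bansak et al.~\cite{bansak}, and Ramchandran and Mukherjee~\cite{ridge} compare pooling with ensembling for ridge regression. We are not aware of earlier rates for VC classes or Boosting under a condition like~\eqref{eq:cover}.

\section{Analysis of \textsc{Vote-of-Pairs}}\label{sec:analysis}
This section proves Theorem~\ref{thm:main} and the upper bounds in Theorem~\ref{thm:old}. We begin with an overview. Following~\cite{three,faces}, consider the probability $p(x)$ that one AdaBoost errs on a point $x$. For i.i.d.\ data, a region of mass $\lambda/n$ is missed by a piece with probability about $e^{-\lambda}$, and $\E_x[p(x)^u]=O(\rho)$ for every $u>1$. Two independent voters therefore rarely err together, which is why three pieces suffice.

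A $\beta$-covering source may miss the same region with probability about $\lambda^{-\beta}$. We show that the moment bound survives, without a logarithmic loss, for $u=1+1/\beta$. Roughly speaking, a mistake is rare enough if it requires $1+1/\beta$ sources to be unlucky at the same point. A majority vote errs as soon as half the sources are unlucky, and this explains the factor two in $k\ge1+2/\beta$.

\textsc{Vote-of-Pairs} avoids this factor. It can only err if \emph{every} source takes part in some erring voter. Among the erring voters we can then find disjoint stars that cover all sources. Different stars are independent, and the voters within a star become independent once we condition on the piece at its center.

\subsection{Formal Analysis}
\paragraph{Preliminaries.}
We make the usual measurability assumptions. Put
\[
\sigma=\frac{\beta}{1+\beta},\qquad\nu=\sigma(1-\sigma)=\frac{\beta}{(1+\beta)^2},
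\]
so that $1/\sigma=1+1/\beta$ and
\begin{equation}\label{eq:kappa}
\kappa=\sigma+(k-1)\nu,\qquad 1-\kappa=(1-\sigma)\big(1-(k-1)\sigma\big).
\end{equation}
Let $\Dh$ be the convex hull of $\h$. We say that $f\in\Dh$ has \emph{large margins} on $S$ if $c(x)f(x)>\gamma/2$ for all $x\in S$, and that $f$ errs on $x$ if $\sign(f(x))\ne c(x)$. AdaBoost is always run for $T\ge\gamma^{-2}\ln(kn)$ rounds, and if it receives a hypothesis of weighted error zero, it stops and outputs that hypothesis. Its normalized vote then has large margins on its training set, see~\cite[pp.~111--113]{book} and~\cite[Lemma~2]{tight}.

We use the margin bound of H\o gsgaard~\cite[Theorem~1]{tight}. With $D=d/\gamma^2$, it says that for any distribution $P$, with probability at least $1-\delta$ over $S\sim P^N$, every $f\in\Dh$ with large margins on $S$ has
$\er_P(f)=O\big((D\max\{1,\ln(N/D)\}+\ln(e/\delta))/N\big)$.
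Integrating over $\delta$ and using $\er_P\le 1$, we get for every $\eta\in(0,1)$ a constant $C_\eta$ such that for all $N\ge1$,
\begin{equation}\label{eq:margin}
\E_{S\sim P^N}\big[\sup\{\er_P(f):f\in\Dh\text{ has large margins on }S\}\big]\le C_\eta(D/N)^\eta.
\end{equation}
The earlier bound in~\cite{HL} would also suffice for~\eqref{eq:margin}.

\paragraph{Analysis.}
All our upper bounds follow from the next lemma, whose proof we defer.

\begin{lemma}\label{lem:moment}
Let $S_1,\dots,S_a$ be pieces of size $n$ from $a\le k$ independent $\beta$-covering sources. Consider a possibly randomized algorithm that outputs an $f\in\Dh$ with large margins on all of them, and let $p(x)$ be the probability that $f$ errs on $x$. Then
\[
\E_{x\sim\dd}\big[p(x)^{1+1/(a\beta)}\big]=O(\rho).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$. Let $p_t$ and $p_{st}$ be the probabilities that $f_t$ and $f_{st}$ err on $x$, and let $\pi_{t|s}=\Pr[f_{st}\text{ errs on }x\mid S_s]$. Define $\Lambda=\Lambda(x)\in[0,1]$ as the largest of the numbers
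\[
p_t^{1/\sigma},\qquad p_{st}^{1+1/(2\beta)},\qquad\E\big[\pi_{t|s}^{1/\sigma}\big]
\]
over all $t$ and $s\neq t$. Apply Lemma~\ref{lem:moment} to $f_t$ with $a=1$, to $f_{st}$ with $a=2$, and to $f_{st}$ with $S_s$ fixed and $a=1$. This gives $\E_{x\sim\dd}[\Lambda(x)]=O(\rho)$. By Jensen's inequality, it now suffices to show
\begin{equation}\label{eq:goal}
\Pr[g\text{ errs on }x]=O\big(\Lambda^{\min\{1,\kappa\}}\big).
\end{equation}

We first treat a single star, consisting of a center $s$ and a set $L$ of $j\ge1$ leaves. Given $S_s$, the voters $f_{st}$ with $t\in L$ are independent. By the AM--GM inequality, they all err on $x$ with probability $\E[\prod_{t\in L}\pi_{t|s}]\le\max_t\E[\pi_{t|s}^j]$. We claim that
\begin{equation}\label{eq:star}
\E\big[\pi_{t|s}^j\big]\le\Lambda^{\min\{1,(j+1)\beta/(1+2\beta)\}}\qquad\text{for all real }j\ge1.
\end{equation}
For $j=1$ this reads $p_{st}\le\Lambda^{2\beta/(1+2\beta)}$, and for $j=1/\sigma$ it reads $\E[\pi_{t|s}^{1/\sigma}]\le\Lambda$. Both hold by the definition of $\Lambda$. Between these values the exponent is affine in $j$, so~\eqref{eq:star} follows from H\"older's inequality. For $j>1/\sigma$ it follows from $\pi_{t|s}\le1$.

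If we also require the center $f_s$ to err, the probability is at most $\max_t\E[1\{f_s\text{ errs on }x\}\pi_{t|s}^j]$. For $j\le1/\sigma$, H\"older's inequality bounds this by $p_s^{1-j\sigma}\Lambda^{j\sigma}\le\Lambda^{\sigma+j\nu}$. For larger $j$ it is at most $\Lambda$. Hence
\begin{equation}\label{eq:rooted}
\Pr[f_s\text{ and all }f_{st}\text{ with }t\in L\text{ err on }x]\le\Lambda^{\min\{1,\sigma+j\nu\}},
\end{equation}
which also holds for $j=0$.

Now suppose $g$ errs on $x$, and identify each voter with its index set. We claim that the erring voters include a singleton and cover $[k]$. This is clear if $f_1,\dots,f_k$ agree on $x$. If they disagree, then one of them errs, and there are two cases. If $c(x)=1$, there is an $s$ with $f_{st}(x)=-1$ for all $t\ne s$. If $c(x)=-1$, every $s$ has a $t$ with $f_{st}(x)=1$. In both cases the erring pairs cover $[k]$.

Choose an erring singleton $\{s\}$ and a family $\mathcal F$ of erring voters that is minimal subject to containing $\{s\}$ and covering $[k]$. Every member of $\mathcal F$ other than $\{s\}$ has an element that lies in no other member. The pairs in $\mathcal F$ therefore form disjoint stars. Moreover, if $s$ lies in a star we may take it to be the center, and every other singleton in $\mathcal F$ is disjoint from all remaining members.

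For a fixed family of this form, the components use disjoint sets of pieces and so err independently. We bound the component of $s$ and the other singletons by~\eqref{eq:rooted}, and the remaining stars by~\eqref{eq:star}. Before truncation at $1$, the source $s$ contributes $\sigma$ to the sum of the exponents. Every other source contributes $\nu$, $\sigma$ or $\beta/(1+2\beta)$, and each of these is at least $\nu$. By~\eqref{eq:kappa}, all voters in $\mathcal F$ err with probability at most $\Lambda^{\min\{1,\kappa\}}$. A union bound over the $O(1)$ possible families proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:old}]
\textsc{Majority-of-$k$} errs on $x$ only if $j=(k+1)/2$ of the independent voters $f_t$ do. With $\Lambda$ as above, this has probability at most $\binom kj\Lambda^{\min\{1,j\sigma\}}$, and Jensen's inequality gives the first bound.

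For the pooling algorithms, the indices of the samples given to a voter are independent of the data. Call a voter \emph{balanced} if it receives at least $n/4$ distinct indices from each piece. By the Chernoff bound for negatively associated variables, each voter is balanced except with probability $O(e^{-\Omega(n)})=O(\rho)$. Condition on the indices of a balanced voter and apply Lemma~\ref{lem:moment} with $a=k$ to $\lceil n/4\rceil$ of its samples from each piece. The proof of the lemma allows the voter to see further samples from the same sources. By Jensen's inequality, its expected error is $O(\rho^{k\beta/(1+k\beta)})$. Finally, the error of a majority vote is at most twice the average error of its voters.
\end{proof}

To prove Lemma~\ref{lem:moment}, we need its counterpart for a fixed distribution. This is the argument of~\cite{three,faces,HL}, which we include for a general exponent.

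\begin{lemma}\label{lem:iid}
Let $u>1$ be a constant and $P$ a distribution. Consider a possibly randomized algorithm that maps $S\sim P^n$ to an $f\in\Dh$ with large margins on $S$, and let $q(x)$ be the probability that $f$ errs on $x$. Then $\E_{x\sim P}[q(x)^u]=O(\rho)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Put $b=a\beta$ and $u=1+1/(2b)$. Let $q(x)$ be the probability that $f$ errs on $x$ given $Q_1,\dots,Q_a$, and let $W(x)=\max_tw_t(x)$. Given the sources, all samples outside $S_t$ are independent of $S_t$ and may be viewed as randomness of the algorithm. Lemma~\ref{lem:iid} thus applies with $P=Q_t$ for each $t$, and
\begin{equation}\label{eq:weighted}
\E_{x\sim\dd}\big[W(x)q(x)^u\big]\le\sum_{t=1}^a\E_{x\sim Q_t}\big[q(x)^u\big]=O(\rho)
\end{equation}
for every outcome of the sources.

Now fix $x$ with $p=p(x)>0$, and view $q=q(x)$ and $W=W(x)$ as random variables. Then $\E[q]=p$. Independence of the sources and~\eqref{eq:cover} give $\Pr[W\le s]\le(4s)^b$. For every $s>0$ we have
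\[
q\le\min\{1,(s/W)^{2b}\}+Wq^u/s,
\]
because if $q>(s/W)^{2b}$, the last term exceeds $q$. The first term has expectation
\[
\int_0^1\Pr\big[W<sz^{-1/(2b)}\big]\,dz\le(4s)^b\int_0^1z^{-1/2}\,dz=2(4s)^b.
\]
Choosing $s$ with $(4s)^b=p/4$ yields $ps/2\le\E[Wq^u]$, that is, $p^{1+1/b}\le8\cdot4^{1/b}\,\E[Wq^u]$. Averaging over $x\sim\dd$ and using Tonelli and~\eqref{eq:weighted} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
Fix $\eta\in(1/u,1)$. For $z\in(0,1)$, let $R=\{x:q(x)>z\}$, and suppose $\mu=nP(R)>0$. The expected error of $f$ under $P(\cdot\mid R)$ is at least $z$. On the other hand, given their number $N$, the samples in $R$ are i.i.d.\ from $P(\cdot\mid R)$, and $f$ has large margins on them. By~\eqref{eq:margin} and a Chernoff bound,
\[
z\le\Pr[N<\mu/2]+C_\eta(2D/\mu)^\eta\le e^{-\mu/8}+C_\eta(2D/\mu)^\eta=O\big((D/\mu)^\eta\big),
\]
where the last step uses $D\ge1$. Thus $P(R)=O(\rho z^{-1/\eta})$, and
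$\E_{x\sim P}[q(x)^u]=O(\rho)\int_0^1z^{u-1-1/\eta}\,dz=O(\rho)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
Since $Q_t=\dd$ is allowed, the lower bound of~\cite{LR} shows that every algorithm has worst-case expected error $\Omega(\rho)$. It remains to treat exponents less than $1$. We assume~\eqref{eq:range} and put
\[
r=\big\lfloor d/(5000\gamma^2)\big\rfloor,
\]
so that $r/n=\Theta(\rho)$. By taking $C_0$ large, we may assume that $d$ and $n/r$ exceed any given constant. In particular $r\ge2\gamma^{-2}$, and any quantity that is $O(n)$ is at most $2^{d/10}$.

\subsection{Votes of AdaBoosts}
H\o gsgaard et al.~\cite{HLR} used a random hypothesis set to make AdaBoost err on a constant fraction of $\Theta(d/\gamma^2)$ unseen points. To coordinate several voters, we need it to err on \emph{all} of a prescribed set of unseen points. The following lemma achieves this, and we prove it in Section~\ref{sec:tools}.

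\begin{lemma}\label{lem:steer}
Let $c$ be constant, and let $\cX$ be partitioned into $K\le2^{d/10}$ cells. There is a set $G$ of at most $2^{d/2}$ hypotheses with the following property. Let $S$ be a sequence of at most $kn$ points that hits at least $\gamma^{-2}$ cells, and let $E$ be a set of at most $r$ cells missed by $S$. Then the queries of AdaBoost on $S$ can be answered by hypotheses from $G$ of weighted error at most $1/2-\gamma$, such that no query is repeated and the output errs on every cell of $E$.
\end{lemma}

We call this \emph{steering $S$ onto $E$}. Suppose we assign a set $E$ to some of the sequences $S$. This defines a $\gamma$-weak learner. If a query occurs in the steered run on its training sequence, the weak learner gives the answer from that run, and otherwise it answers $c$. Since queries are not repeated, this is a function of the query alone. We use at most two partitions, so the weak learner has at most $2\cdot2^{d/2}+1\le2^d$ hypotheses, and their VC-dimension is at most $d$.

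\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:old}]
Let $\dd$ be uniform on $[K]$, let $c\equiv1$, and let each $Q_t$ be Dirichlet$(\beta,\dots,\beta)$.

We first verify~\eqref{eq:cover}. Write $w(x)=KY/(Y+Y')$ for independent Gamma variables $Y,Y'$ with shapes $\beta$ and $(K-1)\beta$. For $s<1$ and $\lambda=(1-s)/(s(K-s))$, Markov's inequality gives
\[
\Pr[w(x)\le s]\le\E\big[e^{\lambda(sY'-(K-s)Y)}\big]=s^\beta\Big(1+\frac{1-s}{K-1}\Big)^{(K-1)\beta}\le(es)^\beta.
\]
Next, for $K\ge2$, a fixed point is missed by $N$ samples from one source with probability
\[
\psi_K(N)=\prod_{i=0}^{N-1}\Big(1-\frac{\beta}{K\beta+i}\Big)=\Theta\big((1+N/K)^{-\beta}\big).
\]
Finally, $Q(x)$ is independent of the normalized restriction of $Q$ to $[K]\setminus\{x\}$, which is again Dirichlet. A piece conditioned on missing $x$ is therefore a piece from the Dirichlet source on the other $K-1$ points.

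Let $a=1$ for \textsc{Majority-of-$k$} and $a=k$ for the pooling algorithms. Put $K=\lfloor n(\varepsilon r/n)^{1/(1+a\beta)}\rfloor$ for a small constant $\varepsilon>0$. Since $n/r$ is large, $2r\le K\le n$. Whenever a training sequence misses at most $r$ points, we steer it onto all of them.

Fix $x$, and consider a voter that receives at least $n/4$ distinct indices from each of $a$ pieces. Conditioned on these pieces missing $x$, the expected number of other points missed by the voter is at most
\[
K\psi_{K-1}(\lceil n/4\rceil)^a=O\big(K(K/n)^{a\beta}\big)=O(\varepsilon r).
\]
This is at most $r/10$ for $\varepsilon$ small enough. By Markov's inequality, the voter then errs on $x$ with probability at least $9/10$.

For \textsc{Majority-of-$k$}, each voter thus errs on $x$ with probability at least $0.9\,\psi_K(n)=\Omega(\rho^\sigma)$. The first $(k+1)/2$ voters all do so with probability $\Omega(\rho^{(k+1)\sigma/2})$, as claimed.

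For the pooling algorithms, all pieces miss $x$ with probability $\psi_K(n)^k=\Omega(\rho^{k\beta/(1+k\beta)})$. Condition on this event. Each voter is balanced with probability at least $9/10$, so it errs on $x$ with probability at least $4/5$. By Markov's inequality, a strict majority errs with probability at least $3/5$.
\end{proof}

For general votes we use missing regions at two scales, as in the lower bound of~\cite{three} for nested training sets.

\begin{proof}[Proof of Theorem~\ref{thm:votes}]
Assume $\kappa<1$. Let $z$ be the pattern of predictions with $z_A=-1$ if $1\in A$ and $z_A=1$ otherwise. We let $c$ be the constant $-\Phi(z)$ and make the pattern $z$ likely.

Let $\dd$ be uniform on $[r]\times[M]\times[J]$. Source $1$ draws a uniform $u\in[M]$, and its \emph{hole} is the set of points with second coordinate $u$. Each source $t\ge2$ draws a uniform $v_t\in[J]$, and its hole is the set of points with third coordinate $v_t$. A source whose hole has test probability $\xi$ sets $w=\xi^{1/\beta}/4$ on the hole and $w=1/2$ elsewhere. Each point lies in the hole with probability $\xi$, so~\eqref{eq:cover} holds. The remaining mass, at least $1/2$, is placed on an extra point of the domain, called a \emph{tag}, which names the source and its draw.

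Call a piece \emph{good} if it contains its tag and hits at least $r/2\ge\gamma^{-2}$ values of the first coordinate. In both cases below, each such value has mass at least $1/(4r)$. So for any draw of the source, the piece is good except with probability $2^{-n}+2e^{-n/(4r)}\le1/4$. It follows that for any set of $Q_t$-mass at most $1/(4n)$, the piece $S_t$ is good and misses that set with probability at least $1/2$.

\emph{Case 1: $\Phi(z)=-1$.} Here the voters containing source $1$ should err. Take $M=\lceil(n/r)^\sigma\rceil$ and $J=\lceil(n/r)^\nu\rceil$. As $\sigma+\nu\le1$, the domain has $O(n)$ points. We use the partition into points and the partition into tags and \emph{coarse cells} $\{(i,u)\}\times[J]$.

A sequence whose only tag is that of source $1$ with draw $u$ is steered onto the coarse cells $\{(i,u)\}\times[J]$, $i\in[r]$, that it misses. A sequence that has this tag as well as tags of other sources, all with the same draw $v$, is steered onto the points $(i,u,v)$, $i\in[r]$, that it misses. All other sequences, and those that hit too few cells for Lemma~\ref{lem:steer}, are answered by $c$.

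Fix $x=(i,u,v)$. With probability $M^{-1}J^{-(k-1)}=\Omega(\rho^\kappa)$, it lies in all $k$ holes. In that event, the coarse cell of $x$ has $Q_1$-mass $1/(4rM^{1/\sigma})\le1/(4n)$. For $t\ge2$, we have $Q_t(x)=1/(4rMJ^{1/\sigma})\le1/(4n)$, since $\sigma+\nu/\sigma=1$. With conditional probability at least $2^{-k}$, all pieces are therefore good, $S_1$ misses the coarse cell of $x$, and the other pieces miss $x$. The predictions on $x$ are then exactly $z$, and the vote errs.

\emph{Case 2: $\Phi(z)=1$.} Here the voters avoiding source $1$ should err. Take $M=1$ and $J=\lceil(n/r)^\sigma\rceil$, and give source $1$ no hole, so that $w_1\equiv1/2$. A sequence that has tags only from sources $t\ge2$, all with the same draw $v$, is steered onto the points $(i,1,v)$ that it misses, provided it hits enough cells. All other sequences are answered by $c$.

A fixed $x$ lies in all $k-1$ holes with probability $J^{-(k-1)}$, and then $Q_t(x)\le1/(4n)$ for $t\ge2$. As before, the predictions on $x$ equal $z$ with probability $\Omega(J^{-(k-1)})=\Omega(\rho^{(k-1)\sigma})$. Since $\kappa<1$, the second identity in~\eqref{eq:kappa} gives $(k-1)\sigma\le\kappa$, so this is $\Omega(\rho^\kappa)$.
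\end{proof}

\subsection{Arbitrary Learning Algorithms}
For Theorem~\ref{thm:all}, we let the sources add correctly labeled points that make two concepts look alike. A similar symmetry underlies the clean-label attacks of Blum et al.~\cite{blum}. To make the concepts weakly learnable we need the following lemma, which is also the main ingredient in Lemma~\ref{lem:steer}. For $\mu\in[-1/2,1/2]^K$, let $P_\mu$ be the product distribution on $\{-1,1\}^K$ with mean $\mu$.

\begin{lemma}\label{lem:net}
\begin{enumerate}
\item For every $y\in\mathbb R^K$, we have $\Pr_{h\sim P_\mu}[\langle y,h-\mu\rangle\ge0]\ge1/12$.
\item Let $K\le2^{d/10}$ and $b\in[0,1/2]$. There is a set $G\subseteq\{-1,1\}^K$ of size at most $2^{d/2}$ with the following property. If $Z$ is an intersection of at most four halfspaces, and $P_\mu(Z)\ge10^{-3}$ for some $\mu$ with $\sum_i(\mu_i-b)^2\le d/10$, then $G$ intersects $Z$.
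\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $M=\lceil(n/r)^\sigma\rceil$ and $\cX=[r]\times[M]\times[M]$, viewed as $r$ square grids. In each grid, independently choose one of the $2M$ rows and columns uniformly at random. If a row is chosen, $c$ is $1$ on that row and $-1$ on the rest of the grid. If a column is chosen, $c$ is $-1$ on that column and $1$ on the rest of the grid. The test distribution is uniform on the $rM$ points of the chosen lines.

\emph{The weak learner.} Take $G\subseteq\{-1,1\}^{[r]\times[M]}$ from Lemma~\ref{lem:net} with $b=0$. Its convex hull contains every $\mu\in[-1/2,1/2]^{rM}$ with $\|\mu\|_2^2\le d/10$. Otherwise some halfspace $\{h:\langle y,h-\mu\rangle\ge0\}$ would miss $G$, contradicting the two parts of the lemma. For each $h\in G$, let $\h$ contain the three hypotheses mapping $(i,u,v)$ to $h(i,1)$, to $h(i,u)$ and to $h(i,v)$. Then $|\h|\le2^d$.

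Each of our concepts can be written as $c(i,u,v)=c_0(i,1)+2c_1(i,u)+2c_2(i,v)$, where each $c_j$ has entries in $\{-1,0,1\}$ and at most $r$ of them are non-zero. Each $10\gamma c_j$ lies in the convex hull of $G$. Mixing with weights $1/5,2/5,2/5$ shows that $2\gamma c\in\Dh$. Hence under any weights, some $h\in\h$ has correlation at least $2\gamma$ with $c$. Minimizing the weighted error over $\h$ is thus a $\gamma$-weak learner. It is the same function for all concepts, so it reveals nothing beyond the training data.

\emph{The sources.} In each grid, a source independently draws a uniform line perpendicular to the chosen one, and gives mass $1/r$ to the resulting cross. The center of the cross gets mass $1/(4rM^{1/\sigma})\le1/(4n)$, and the other $2M-2$ points share the rest equally. A point on a chosen line is the center with probability $1/M$, in which case $w=M^{-1/\beta}/4$. Otherwise $w\ge1/4$. So~\eqref{eq:cover} holds.

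\emph{The error.} Fix $x=(i,u,v)$. Let $R_x$ be the event that row $u$ is chosen in grid $i$, all $k$ sources draw column $v$ there, and no sample equals $x$. Let $C_x$ be the same event with the roles of row $u$ and column $v$ exchanged. The two events are disjoint, and they have the same probability, which is at least $(2M)^{-1}M^{-k}(3/4)^k$.

Under both events, the sources have the same distribution on grid $i$, the row arm of the cross has label $1$, and the column arm has label $-1$. The training data therefore has the same law given $R_x$ as given $C_x$. But $c(x)=1$ under $R_x$ and $c(x)=-1$ under $C_x$, so the learner's two conditional probabilities of erring on $x$ sum to $1$. Under both events $\dd(x)=1/(rM)$. Summing over the $rM^2$ points $x$, the expected error is at least
\[
rM^2\cdot\frac1{rM}\cdot\frac{(3/4)^k}{2M^{k+1}}=\Omega(M^{-k})=\Omega(\rho^{k\sigma}).
\]
Some fixed choice of lines does at least as badly, and given that choice the sources are independent.
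\end{proof}

\subsection{Constructing the Weak Learners}\label{sec:tools}
It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
By negating all hypotheses if necessary, assume $c\equiv1$. Take $G$ from Lemma~\ref{lem:net} with $b=2\gamma$, and view its elements as hypotheses that are constant on cells. Let $S=(x_1,\dots,x_m)$, and let $U$ be the set of cells it hits. In round $t$, let $D_t$ be the weights of AdaBoost and $F_{t-1}=\sum_{s<t}\alpha_sh_s$ its current vote. We answer with an $h_t\in G$ satisfying
\begin{align*}
&\text{(i)}\ \ \sum_{i=1}^mD_t(i)h_t(x_i)\ge2\gamma,&&\text{(ii)}\ \ h_t(x_1)=1,\\
&\text{(iii)}\ \ \frac1{|U|}\sum_{z\in U}h_t(z)\le9\gamma,&&\text{(iv)}\ \ \sum_{z\in E}e^{F_{t-1}(z)}\big(h_t(z)+20\gamma\big)\le0.
\end{align*}
To see that one exists, let $\mu$ equal $-20\gamma$ on $E$ and $2\gamma$ elsewhere. Then $\sum_z(\mu_z-2\gamma)^2\le484\gamma^2r\le d/10$. Under $P_\mu$, conditions (i) and (iv) each have probability at least $1/12$ by the first part of Lemma~\ref{lem:net}. Conditioning on (ii) can only make (i) more likely, so these two hold together with probability at least $1/24$. By Chebyshev's inequality, (iii) fails with probability at most $1/(49\gamma^2|U|)\le1/49$. Since $E$ and $U$ are disjoint, (iv) is independent of the rest. All four conditions thus hold with probability at least $(1/24-1/49)/12>10^{-3}$, and the second part of Lemma~\ref{lem:net} provides $h_t$.

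Condition (i) says that $h_t$ has weighted error at most $1/2-\gamma$, and by (iii) this error is positive. AdaBoost chooses $\alpha_t$ such that $\tanh\alpha_t$ equals the left side of (i), so $2\gamma\le\alpha_t<\infty$. Its update is
\begin{equation}\label{eq:update}
D_{t+1}(i)=D_t(i)\,e^{-\alpha_th_t(x_i)}\cosh\alpha_t.
\end{equation}
By (ii), the weight of $x_1$ strictly decreases in every round, so no query is repeated.

Put $A=\sum_{t\le T}\alpha_t$ and $B=\sum_{t\le T}\ln\cosh\alpha_t$. Since $A\ge2\gamma T\ge2\ln(kn)/\gamma$, both $\ln m$ and $\ln r$ are at most $\gamma A/2$. By (iii), some training point has $F_T(x_i)\le9\gamma A$. For this point, \eqref{eq:update} gives $1\ge D_{T+1}(i)=e^{B-F_T(x_i)}/m$. Hence $B\le10\gamma A$.

Finally, let $\Psi_t=\sum_{z\in E}e^{F_t(z)}$, so that $\Psi_0\le r$. For $h\in\{-1,1\}$ we have $e^{\alpha h}=(1+h\tanh\alpha)\cosh\alpha$. Condition (iv) thus gives $\Psi_t\le\Psi_{t-1}(1-20\gamma\tanh\alpha_t)\cosh\alpha_t$. Comparing derivatives shows that $\tanh\alpha\ge\alpha-\ln\cosh\alpha$ for $\alpha\ge0$. Using $20\gamma\le1/2$, we conclude that
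\[
\Psi_T\le r\exp\big(B-20\gamma(A-B)\big)\le\exp\big(\gamma A/2+15\gamma A-20\gamma A\big)<1.
\]
Therefore $F_T(z)<0$ for every $z\in E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For the first part, let $Y=\langle y,h-\mu\rangle$ with $y\ne0$. Each $h_i$ has kurtosis $(1+3\mu_i^2)/(1-\mu_i^2)\le3$, so $\E[Y^4]\le3\E[Y^2]^2$. H\"older's inequality gives $\E[|Y|]^2\ge\E[Y^2]^3/\E[Y^4]\ge\E[Y^2]/3$. As $Y$ has mean zero, its positive part has mean $\E[|Y|]/2$. By Cauchy--Schwarz, $\Pr[Y\ge0]\ge\E[|Y|]^2/(4\E[Y^2])\ge1/12$.

For the second part, let $P$ be the product distribution with all means equal to $b$. By Cauchy--Schwarz,
\[
P_\mu(Z)^2\le P(Z)\,\E_{P}\big[(P_\mu/P)^2\big]=P(Z)\prod_i\Big(1+\frac{(\mu_i-b)^2}{1-b^2}\Big)\le P(Z)\,e^{d/5}.
\]
So every $Z$ in question has $P(Z)\ge\varepsilon:=10^{-6}e^{-d/5}$. Intersections of four halfspaces in $\mathbb R^K$ have VC-dimension $O(K)$. By the $\varepsilon$-net theorem~\cite{HW}, some set of $O((K/\varepsilon)\ln(K/\varepsilon))$ points of $\{-1,1\}^K$ meets all such intersections of $P$-measure at least $\varepsilon$. Since $K/\varepsilon\le10^6\cdot2^{0.39d}$, this is at most $2^{d/2}$ points for $d$ large.
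\end{proof}

\paragraph{Large Sample Sizes and PAC Learning.}
The upper limit on $n$ in~\eqref{eq:range} was only used to construct the weak learners. For fixed $d\ge3$, any $\gamma<1/2$ and all large $n$, take $r=\lfloor d/3\rfloor$ instead. In place of Lemma~\ref{lem:steer}, answer the first query with the hypothesis that differs from $c$ exactly on $E$. AdaBoost then outputs this hypothesis, and no condition on the number of cells hit is needed. For two partitions, these hypotheses have VC-dimension at most $2r+1\le d$. In Theorem~\ref{thm:all}, let $\h$ be the set of concepts itself, which has VC-dimension at most $3r$. The same proofs give all our lower bounds with $d/n$ in place of $\rho$.

These weak learners are empirical risk minimizers, and conversely any consistent hypothesis has large margins. Theorems~\ref{thm:main}--\ref{thm:old} therefore also hold for realizable PAC learning, with empirical risk minimization in place of AdaBoost and with $\rho=d/n$.

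\end{document}
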